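# Which Structural Side Information Suffices in the Presence of Latent Variables?

Claude

*Autonomous unpublished manuscript*

## Abstract

A Bayesian network can be learned with polynomially many conditional independence tests if it has bounded clique number or is diamond-free. We study which structural side information gives such a guarantee when latent confounders and selection bias are allowed. For a minor-closed class of skeletons, we prove that maximal ancestral graphs can be learned in polynomial time if the class omits some complete bipartite graph $K_{2,t}$. Otherwise, $2^{n-2}-1$ tests are necessary, and learning is NP-hard under randomized reductions even from an exact Gaussian covariance matrix. The same criterion, a parameter we call the spread, classifies all hereditary classes closed under contraction and all classes that forbid finitely many stars or graphs with cycles. We also study side information about the causal diagram itself and find a sharp threshold. Diagrams of maximum degree three can be learned in polynomial time, whereas degree four requires essentially exhaustive search.

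## 1 Introduction

Constraint-based methods recover a graphical model from conditional independence (CI) tests. They need exponentially many tests in general, so it matters which prior knowledge about the graph makes them efficient. For Bayesian networks (BNs), Mokhtarian et al. (2022) showed that a bound on the clique number suffices, and hence so does a bound on the treewidth. They proved the same for diamond-freeness.

These results assume that every relevant variable is observed. Without this assumption there are two standard models. The *maximal ancestral graph* (MAG) joins two variables when no conditioning set makes them independent. The *causal diagram* joins them when one directly causes the other or they share a hidden cause. The known polynomial guarantees bound the degrees or the confounded components of the MAG. We classify side information for both models, with the following contributions.

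- We introduce the *spread* $\rho$ of a graph and learn every MAG in time $n^{O(\rho+1)}$ (Theorem 1). The spread is at most the maximum degree. It is also bounded on $K_{2,t}$-minor-free graphs, where degrees and smallest separating sets can have linear size.
- We prove that bounded spread is the exact criterion for polynomial learning on three broad families of classes (Theorem 2). In all their remaining cases, $2^{\Omega(n)}$ tests are needed even if the skeleton is given.
- We prove that causal diagrams of degree three can be learned in polynomial time, although their MAGs can be dense. Degree four requires $2^{n-2}-n$ tests (Theorem 3). We also classify the minor-closed classes of diagrams (Proposition 4).

| Side information about the skeleton | BN | MAG | Causal diagram |
|---|---|---|---|
| Degree at most 3 | polynomial | polynomial | **polynomial** |
| Degree at most $\Delta$, fixed $\Delta\ge4$ | polynomial | polynomial | **exponential** |
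| No $K_{2,t}$ minor, fixed $t\ge3$ | polynomial | **polynomial** | **exponential** |
| Treewidth or clique number 2, or diamond-free | polynomial | **exponential** | **exponential** |
| Girth at least $g$, fixed $g\geq 4$ | polynomial | **exponential** | **exponential** |

*Table 1: Worst-case number of CI tests. Bold entries are proved here.*

**Related work:** FCI (Spirtes et al. 2000; Zhang 2008) is sound and complete with latent and selection variables, but takes exponential time in the worst case. FCI+ (Claassen et al. 2013) uses $O(n^{2(\Delta+2)})$ tests when the MAG has degree at most $\Delta$, and it is the closest earlier work. Our closure operation is their *hierarchy* of separating sets, and Lemma 1 is a variant of their key lemma. FCI+ starts the hierarchy from a guessed set of adjacent ancestors. Our task is to start it from boundedly many guesses when that set is large.

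L-MARVEL (Akbari et al. 2021) is exponential in the size of a district together with its parents. Local FCI (Chen et al. 2021) allows hubs, but requires further assumptions on the distribution. For BNs, Franquesa Monés et al. (2026) replace the clique number by the size of the largest undirected clique of the essential graph.

Lower bounds that hide a single separating set appear in Zhang et al. (2024) and Franquesa Monés et al. (2026), where they rely on large cliques. We use the same adversary principle in sparse graphs. The NP-hardness result of Chickering et al. (2004) concerns fitting a BN to a distribution that has no perfect BN. In Proposition 3, a perfect MAG is promised.

## 2 Preliminaries

Bold letters denote sets, and $n=|\mathbf V|$. We consider mixed graphs $\mathcal G$ on $\mathbf V$ with edges $\to$, $\leftrightarrow$ and $-$. They have no directed cycles, and no arrowhead meets the set $\mathbf U$ of endpoints of undirected edges. The *skeleton* $\mathcal H$ is the underlying simple graph, and degrees refer to $\mathcal H$. Vertices joined by $\leftrightarrow$ are *spouses*.

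We write $Pa$ for parents and $An$ for ancestors, where a vertex is its own ancestor. We put $An^+(\mathbf W)=An(\mathbf W)\cup\mathbf U$. A pair of vertices is *separable* if some set m-separates it (see Appendix A).

A *MAG* has at most one edge per pair, has no vertex that is an ancestor of its spouse, and has all non-adjacent pairs separable. MAGs represent the independences of BNs with latent and selection variables (Richardson and Spirtes 2002). A *causal diagram*, or acyclic directed mixed graph, has $\mathbf U=\varnothing$, and a pair may carry both a directed and a bidirected edge. Every causal diagram has the same separations as some MAG.

A class of undirected graphs is *hereditary* if it is closed under vertex deletion. It is *minor-closed* if it is also closed under edge deletion and contraction. A *fan* is a path together with a vertex adjacent to all of it.

**Problem description:** The skeleton of $\mathcal G$ is promised to lie in a class $\mathcal C$. A CI test reports whether $\mathbf S$ separates $X$ and $Y$, as it does at the population level for a Markov and faithful distribution. The goal is to identify the Markov equivalence class. It suffices to find one separating set for each separable pair, since the FCI orientation rules then determine the class without further tests (Zhang 2008).

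## 3 Learning by closure

Our algorithm, Closure-based Structure Learning (CSL), stores a separating set $Sep(X,Y)$ for some pairs and uses these sets to propose new ones.

**Definition 1 (Closure).** A set $\mathbf T$ is *closed* if it contains $Sep(P,P')$ whenever $P,P'\in\mathbf T$ and this set is stored. $Cl(\mathbf W)$ is the smallest closed superset of $\mathbf W$.

**Definition 2 (Seed).** Let $\mathcal M$ be the graph joining marginally dependent variables. A *seed* is either a single vertex, or a connected component left after deleting two vertices and all their neighbors from $\mathcal M$.

> **Algorithm 1: CSL with budget $k$.**
>
> 1. Compute $\mathcal M$ and its at most $n+n^3$ seeds.
> 2. For each pair $X,Y$ with no stored set, and each union $\mathbf W$ of at most $k$ seeds:
>    - Test whether $\mathbf S=Cl(\mathbf W\cup\{X,Y\})\setminus\{X,Y\}$ separates $X$ and $Y$.
>    - If it does, delete single vertices from $\mathbf S$ as long as some deletion preserves separation. Store the result as $Sep(X,Y)$ and go to the next pair.
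> 3. Repeat step 2 until a whole pass stores nothing.
> 4. Return the stored sets and the graph $\hat{\mathcal H}$ of pairs with no stored set.

**Proposition 1.** *CSL takes $n^{O(k+1)}$ time and tests. At all times, $Sep(X,Y)\subseteq An^+(X,Y)$ for every stored pair, and $Cl(\mathbf W)\subseteq An^+(\mathbf W)$ for every $\mathbf W$.*

Proofs are collected in Appendix B. To prove completeness, we examine a smallest failure.

**Definition 3 (Critical pair).** Suppose CSL has halted. A pair $X,Y$ is *critical* if it is separable, has no stored set, and minimizes the size of $\mathbf A=An^+(X,Y)$ among such pairs. A closed set $\mathbf T$ with $\{X,Y\}\subseteq\mathbf T\subseteq\mathbf A$ is *admissible*. A *$\mathbf T$-walk* is a walk from $X$ to $Y$ whose interior avoids $X$ and $Y$, whose colliders are in $\mathbf T$, and whose non-colliders are outside $\mathbf T$.

The set $\mathbf T\setminus\{X,Y\}$ separates $X$ and $Y$ exactly when there is no $\mathbf T$-walk. So a critical pair cannot exist if $k$ seeds suffice to exclude all such walks.

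## 4 Learning MAGs with a known upper bound on the spread

**Definition 4 (Spread).** For a vertex $Y$ of $\mathcal H$ and a connected set $\mathbf Q\not\ni Y$, let $B(\mathbf Q,Y)$ be the set of neighbors of $Y$ that lie outside $\mathbf Q$ and have a neighbor in $\mathbf Q$. The *spread* $\rho(\mathcal H)$ is the maximum of $|B(\mathbf Q,Y)|$ over all choices in which $\mathbf Q$ contains a non-neighbor of $Y$. It is zero if there is no such choice. The maximum without this restriction is $\rho^+(\mathcal H)$.

We have $\rho\le\rho^+\le\Delta$. Contracting $\mathbf Q$ shows that $\rho^+<t$ in every $K_{2,t}$-minor-free graph.

Small spread does not imply small separating sets. Consider $X\leftrightarrow P_1\leftrightarrow\dots\leftrightarrow P_{n-2}$ with $P_i\to Y$ for all $i$. The skeleton is outerplanar, yet the only separating set for $X$ and $Y$ consists of all the $P_i$. The larger seeds let us guess such a chain at once.

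The first lemma says that it is enough to control the two ends of a walk.

**Lemma 1.** *Let $X,Y$ be critical in a MAG and let $\mathbf T$ be admissible. On every $\mathbf T$-walk, the second or the penultimate vertex is a non-collider.*

The second lemma controls one end with few seeds. These seeds may contain vertices outside $\mathbf A$, and part (c) will show that such vertices do no harm.

**Lemma 2.** *Let $X,Y$ be critical in a MAG with $\rho(\mathcal H)\le r$. There are sets $\mathbf W\subseteq\mathbf A$ and $\mathbf W'\supseteq\mathbf W$ with the following properties.*

- *(a) $\mathbf W'$ is a union of at most $50r$ seeds.*
- *(b) If $\mathbf T\supseteq\mathbf W$ is admissible, the penultimate vertex of every $\mathbf T$-walk is a collider.*
- *(c) Every vertex of $An(\mathbf W')\setminus\mathbf A$ lies in a pocket. A pocket is a set avoiding $X,Y$ whose outside neighborhood consists of one vertex, or two spouses, in $\mathbf W\setminus\{X,Y\}$.*

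**Theorem 1.** *If $\mathcal G$ is a MAG with $\rho(\mathcal H)\le r$, then CSL with budget $100r$ is sound and complete. It takes $n^{O(r+1)}$ time and tests.*

## 5 Learning MAGs without side information

CSL never removes a true edge. We can therefore verify a guessed bound on the output, as Mokhtarian et al. (2022) do for the clique number.

**Proposition 2.** *Run CSL with budget $100r$ for $r=1,2,\dots$ and accept the first output with $\rho^+(\hat{\mathcal H})\le r$. This learns every MAG in time $n^{O(\rho^+(\mathcal H)+1)}$.*

## 6 Classifying side information about the MAG

Call a family of $N$ pairwise non-equivalent graphs on $\mathbf V$ *hard* if each test has a common answer on all but at most one member. Following the common answers through $q$ tests eliminates at most $q$ members. Hence a deterministic learner needs $N-1$ tests. A randomized learner with $q$ tests identifies a uniformly random member with probability at most $(q+1)/N$.

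**Lemma 3.** *Let the vertices of $\mathcal H$ be partitioned into $\{X,Y\}$, $\mathbf D$ and $\mathbf B$. Suppose that $Y$ is adjacent to every other vertex except $X$, that $X$ is adjacent to all of $\mathbf D$, and that each vertex of $\mathbf B$ has a neighbor in $\mathbf D\cup\{X\}$. Then there is a hard family of $2^{|\mathbf B|}$ MAGs with skeleton $\mathcal H$.*

**Lemma 4.** *For $g\ge3$ and $t\ge1$, there is a hard family of $2^t$ MAGs whose common skeleton has $t(g^2+1)+1$ vertices and girth at least $g$.*

Neither family has undirected edges, so both are also families of causal diagrams.

**Theorem 2 (Dichotomy).** *Let $\mathcal C$ be a hereditary class satisfying at least one of the following.*

- *(i) $\mathcal C$ is closed under edge contraction.*
- *(ii) $\mathcal C$ omits some star.*
- *(iii) For some $g$, $\mathcal C$ contains every graph of girth at least $g$.*

*If the spread is bounded on $\mathcal C$, then MAGs with skeleton in $\mathcal C$ can be learned in polynomial time. Otherwise, $2^{\Omega(n)}$ tests are necessary for those with at most $n$ vertices, even for a randomized learner that is given the skeleton.*

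**Corollary 1.**

- *(a) A minor-closed class allows polynomial learning of MAGs if and only if it omits some $K_{2,t}$. Otherwise, deterministic learning needs $2^{n-2}-1$ tests.*
- *(b) Suppose a class forbids finitely many induced subgraphs, each of which is a star or contains a cycle. It allows polynomial learning of MAGs if and only if it bounds the degrees outside complete components.*

There are only $\binom n2 2^{n-2}$ possible tests, so the bound in (a) is tight up to a factor $O(n^2)$. The difficulty persists for methods that read the distribution directly.

**Proposition 3.** *Unless $\mathrm{NP}=\mathrm{RP}$, no polynomial-time algorithm finds the equivalence class from an integer covariance matrix whose Gaussian distribution is Markov and faithful to a MAG with skeleton $K_{2,n-2}$.*

## 7 Learning causal diagrams

Domain knowledge usually concerns direct effects and confounders, and thus the diagram. A sparse diagram can have a dense MAG. For example, a directed path with a bidirected edge parallel to each arrow has a complete MAG. The guarantee of FCI+ therefore does not cover diagrams of bounded degree. The next theorem determines which degree bounds suffice.

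**Theorem 3 (Degree threshold).** *CSL with budget $100$ learns every causal diagram of maximum degree at most three, in polynomial time. For maximum degree four, there is a hard family of $2^{n-2}-n+1$ diagrams for every $n\ge5$.*

For minor-closed classes, fans are the only additional obstruction.

**Proposition 4.** *Causal diagrams with skeleton in a minor-closed class can be learned in polynomial time if the class omits some $K_{2,t}$ and some fan. Otherwise, deterministic learning needs $2^{n-2}-1$ tests.*

## 8 Discussion

**Source of the hardness:** A BN is easy to learn once a causal order is known. In Lemmas 3 and 4, all members of a family share both a skeleton and a causal order. What remains hidden is which neighbors of one vertex cause it and which are confounded with it.

**Scope:** The upper bounds assume correct CI answers and may use large conditioning sets. We have not optimized their exponents. Theorem 2 makes no lower-bound claim for hereditary classes outside (i)–(iii). Theorems 1 and 2 allow selection bias, whereas Section 7 concerns latent confounding only.

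## 9 Conclusion

We classified minor-closed side information and degree bounds for both standard models of latent confounding. Bounded clique number, diamond-freeness and bounded treewidth all cease to suffice. Among minor-closed restrictions on a MAG, excluding some $K_{2,t}$ is necessary and sufficient. Among degree bounds on a causal diagram, the largest that suffices is three.

## References

- Akbari, S.; Mokhtarian, E.; Ghassami, A.; Kiyavash, N. 2021. Recursive causal structure learning in the presence of latent variables and selection bias. *NeurIPS*.
- Chen, W.; Drton, M.; Shojaie, A. 2021. Causal structural learning via local graphs. arXiv:2107.03597.
- Chickering, D. M.; Heckerman, D.; Meek, C. 2004. Large-sample learning of Bayesian networks is NP-hard. *JMLR* 5.
- Claassen, T.; Mooij, J.; Heskes, T. 2013. Learning sparse causal models is not NP-hard. *UAI*.
- Ding, G. 2017. Graphs without large $K_{2,n}$-minors. arXiv:1702.01355.
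- Franquesa Monés, M.; Zhang, J.; Uhler, C. 2026. On the number of conditional independence tests in constraint-based causal discovery. arXiv:2603.21844.
- Kleitman, D.; West, D. 1991. Spanning trees with many leaves. *SIAM J. Discrete Math.* 4.
- Mokhtarian, E.; Akbari, S.; Jamshidi, F.; Etesami, J.; Kiyavash, N. 2022. Learning Bayesian networks in the presence of structural side information. *AAAI*. arXiv:2112.10884.
- Richardson, T. 2003. Markov properties for acyclic directed mixed graphs. *Scand. J. Statist.* 30.
- Richardson, T.; Spirtes, P. 2002. Ancestral graph Markov models. *Ann. Statist.* 30.
- Spirtes, P.; Glymour, C.; Scheines, R. 2000. *Causation, Prediction, and Search*. MIT Press.
- Valiant, L.; Vazirani, V. 1986. NP is as easy as detecting unique solutions. *Theoret. Comput. Sci.* 47.
- Zhang, Jiji. 2008. On the completeness of orientation rules for causal discovery in the presence of latent confounders and selection bias. *Artif. Intell.* 172.
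- Zhang, Jiaqi; Shiragur, K.; Uhler, C. 2024. Membership testing in Markov equivalence classes via independence queries. *AISTATS*.

---

# Appendix

## A m-separation

An interior occurrence of a vertex on a walk is a *collider* if both its edges have arrowheads at it, and a *non-collider* otherwise. A walk is *$\mathbf S$-free* if none of its non-colliders is in $\mathbf S$. A set $\mathbf S\subseteq\mathbf V\setminus\{X,Y\}$ *m-separates* $X$ and $Y$ if no $\mathbf S$-free path between them has all its colliders in $An(\mathbf S)$. We use three standard facts.

**Fact 1.** *A walk lies in $An^+$ of its endpoints and colliders.*

Indeed, a non-collider outside $\mathbf U$ starts a directed subwalk that ends at a collider or an endpoint.

**Fact 2.** *In a MAG or causal diagram, the following are equivalent.*

- *(a) $\mathbf S$ does not separate $X$ and $Y$.*
- *(b) Some $\mathbf S$-free walk from $X$ to $Y$, with interior avoiding $X,Y$, has all colliders in $\mathbf S$.*
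- *(c) Some $\mathbf S$-free walk from $X$ to $Y$ has all colliders in $An(\mathbf S\cup\{X,Y\})$.*

For (a)⇒(b), detour from each collider to $\mathbf S$ and back along a shortest directed path, then trim repeated endpoints. The implication (b)⇒(c) is immediate. A walk as in (c) gives a connection avoiding $\mathbf S$ in the augmented graph, so (c)⇒(a) follows from the augmentation criterion (Richardson and Spirtes 2002; Richardson 2003).

A *district* of a set is a component of the graph of bidirected edges induced on it. Let $Dis(v)$ be the district of $v$ in $An(v)$.

**Fact 3.** *In a causal diagram, let $v\notin An(u)$ and let $\mathbf D$ be the district of $v$ in $An(u,v)$. Then $u,v$ are inseparable if and only if $u\in\mathbf D\cup Pa(\mathbf D)$. Consequently, if inseparable vertices $u,v$ lie in different districts of a set closed under ancestors, then $u\in Pa(Dis(v))$ or $v\in Pa(Dis(u))$.*

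By Facts 1 and 2, a pair is inseparable exactly when a walk in $An(u,v)$ without non-colliders joins it. Since $v$ has no child in $An(u,v)$, this gives the first claim. For the second, $u\in Pa(\mathbf D)$ implies $u\in An(v)$, and so $\mathbf D=Dis(v)$.

## B Technical proofs

### B.1 Proofs of Section 3

**Proof of Proposition 1.** There are at most $n^2$ passes, each taking time $n^{O(k+1)}$.

Suppose $\mathbf S$ separates $X,Y$ and $\mathbf S\not\subseteq An^+(X,Y)$. Choose $s\in\mathbf S\setminus An^+(X,Y)$ with no proper descendant in $\mathbf S$. By Fact 1, a walk as in Fact 2(b) for $\mathbf S\setminus\{s\}$ avoids $s$, so it would also be such a walk for $\mathbf S$. Hence $s$ can be deleted. This proves the claim about stored sets. It follows that $An^+(\mathbf W)$ is closed, so it contains $Cl(\mathbf W)$. ∎

We record two tools for a critical pair and an admissible $\mathbf T$. Note that every $\mathbf T$-walk lies in $\mathbf A$, and its colliders lie in $An(X,Y)$.

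**Links.** A *link* between $P$ and $P'$ is a $\mathbf T$-free walk joining them whose colliders lie in $An(P,P')$. For distinct $P,P'\in\mathbf T$,

$$
P,P'\text{ linked and }An^+(P,P')\ne\mathbf A\quad\Longrightarrow\quad P,P'\text{ inseparable}.\tag{1}
$$

Otherwise $Sep(P,P')$ would be stored, by criticality, and contained in $\mathbf T$. The link would then contradict Fact 2(c).

**Splittings.** A *splitting* of a $\mathbf T$-free walk is a sequence $P_0,\dots,P_\ell$, consisting of its endpoints and some colliders in order, that cuts it into links. Taking all colliders gives a splitting. If an interior $P_i$ is an ancestor of $P_{i-1}$ or $P_{i+1}$, dropping it gives another splitting.

### B.2 Proofs of Section 4

**Proof of Lemma 1.** In a MAG, an edge between $Z$ and a vertex $P\in An^+(Z)$ has no arrowhead at $P$. This settles the cases $\mathbf A=An^+(X)$ and $\mathbf A=An^+(Y)$. In the remaining case, $X$ and $Y$ are outside $\mathbf U$ and have no children in $\mathbf A$. Thus (1) applies to every pair in $\mathbf T$ other than $\{X,Y\}$.

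Since $X,Y$ are not adjacent, the claim holds for walks without colliders. Otherwise, take a splitting with $\ell$ smallest subject to $\ell\ge2$.

Suppose $\ell\ge3$. No interior $P_i$ is an ancestor of $P_{i\pm1}$, and none is in $\mathbf U$. By (1), consecutive terms are adjacent, and these edges must have arrowheads at each interior $P_i$. They form a walk from $X$ to $Y$ whose interior consists of colliders in $An(X,Y)$. By Fact 2(c), $X,Y$ are inseparable, a contradiction.

Hence $\ell=2$, and by symmetry $P_1\in An(X)$. The first link lies in $An^+(X)$ by Fact 1. So the first edge has no arrowhead at the second vertex, which is therefore a non-collider. ∎

**Proof of Lemma 2.** The first step is a leaf-exchange argument in the tradition of Kleitman and West (1991). The threads it produces resemble the fans in the description of $K_{2,t}$-minor-free graphs by Ding (2017).

*Step 1: the neighbors of $Y$ lie on few threads.* Let $\mathcal K$ be the component of $X$ in $\mathcal H-Y$. Its *terminals* are $X$ and the neighbors of $Y$ in it. A *piece* is a component left after deleting the terminals from $\mathcal K$. No piece contains $X$ or is adjacent to $Y$. If $X$ is the only terminal, there is no walk from $X$ to $Y$ and we take $\mathbf W=\mathbf W'=\varnothing$.

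Let $\Gamma$ be the graph joining two terminals if they are adjacent in $\mathcal H$ or adjacent to a common piece. It is connected. Take a spanning tree $\tau$ of $\Gamma$ with the most leaves, and let $\mathbf L$ be its set of leaves other than $X$. The terminals outside $\mathbf L$, together with the pieces adjacent to them, form a connected set $\mathbf Q\ni X$ with $\mathbf L\subseteq B(\mathbf Q,Y)$. Hence $|\mathbf L|\le r$.

Mark $X$ and all vertices whose degree in $\tau$ is not two. There are at most $2r+1$ marked vertices, and they cut $\tau$ into at most $2r$ paths.

A terminal $v$ at tree distance at least three from all marks has no non-tree edge $vw$. To see this, let $v,v_1,v_2,\dots$ be the tree path to $w$, and exchange $v_1v_2$ for $vw$. If $w=v_2$, this gains one leaf and loses none. Otherwise, it gains two and loses at most one. Both cases contradict the choice of $\tau$.

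These distant terminals form at most $2r$ paths, which we call *threads*. At most $10r$ terminals other than $X$ lie outside the threads. The terminals adjacent to a piece form a clique of $\Gamma$. So a piece adjacent to a thread vertex is adjacent to at most one other terminal, a tree neighbor of that vertex.

*Step 2: the set $\mathbf W$.* Put into $\mathbf W$ every terminal of $\mathbf A\setminus\{X\}$ that is outside the threads. For each of the two ends of each thread, number the thread $p_1,\dots,p_m$ from that end. Let $b\ge2$ be largest such that

$$p_2\leftrightarrow p_3\leftrightarrow\dots\leftrightarrow p_b\quad\text{and}\quad p_3,\dots,p_b\in\mathbf A,$$

where $b=2$ qualifies vacuously. Put into $\mathbf W$ those of $p_1,\dots,p_{\min(m,b+2)}$ that lie in $\mathbf A$.

*Step 3: proof of (b).* Suppose the penultimate vertex of a $\mathbf T$-walk is a non-collider. It is a terminal in $\mathbf A\setminus\mathbf T$, so it lies on a thread. Successive terminals on the walk are equal or adjacent in $\Gamma$. Number the thread from the end at which the walk enters it for the last time. The penultimate vertex is then $p_j$ with $j>b+2$.

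The walk visits $p_1,\dots,p_{b+2}$. These vertices therefore lie in $\mathbf A$, hence in $\mathbf T$, and all their occurrences are colliders. In particular $\mathbf A\ne\mathbf U$. A vertex of $\mathbf A\setminus\mathbf U$ with no child in $\mathbf A$ must be $X$ or $Y$. So (1) applies to any two of $p_1,\dots,p_{b+2}$.

For $i<i'\le b+2$, some subwalk goes from $p_i$ to $p_{i'}$ with all its interior terminals strictly between them. The pieces it visits are adjacent only to $p_i,\dots,p_{i'}$. A directed path from such a piece to $X$ or $Y$ passes through one of these terminals. Hence all colliders of the subwalk lie in $An(p_i,\dots,p_{i'})$.

In particular, $p_b$ and $p_{b+1}$ are linked, so they are adjacent. Their edge is not undirected, since they are colliders. It is not bidirected, by the choice of $b$.

- If $p_b\to p_{b+1}$, then $p_{b-1}$ and $p_{b+1}$ are linked.
- If $p_{b+1}\to p_b$, then $p_b$ and $p_{b+2}$ are linked.

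Both pairs are non-adjacent, contradicting (1).

*Step 4: proof of (a) and (c).* Fix a thread end. If $b\le7$, nine singleton seeds cover its contribution to $\mathbf W$. Suppose $b\ge8$.

For $3\le i\le b-1$, both $\Gamma$-neighbors of $p_i$ are its spouses, so neither is its descendant. Hence a directed path from $p_i$ to another terminal or to $Y$ must begin with $p_i\to Y$. Since $p_i\in An(X,Y)$, this edge exists.

Let $5\le i\le b-3$ and $q\in\{p_3,p_{b-1}\}$. Any path from $p_i$ to $q$ has $Y$, $p_{i-1}$ or $p_{i+1}$ in its interior. By the preceding paragraph and acyclicity, none of these lies in $An^+(p_i,q)$. By Fact 1, the path has a collider. So $p_i$ and $q$ are marginally independent.

Delete $p_3$, $p_{b-1}$ and their neighbors from $\mathcal M$. Then $p_5,\dots,p_{b-3}$ survive in one component $\mathbf C$, which is a seed.

Let $\mathbf R$ consist of $p_4,\dots,p_{b-2}$ and the pieces adjacent to them. Every edge leaving $\mathbf R$ ends at $p_3$ or $p_{b-1}$, or has the form $p_i\to Y$. Consider a collider-free path that starts at $v\in\mathbf C\cap\mathbf R$.

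- It avoids $p_3$ and $p_{b-1}$, because $v$ is independent of both.
- If it uses an edge $p_i\to Y$ to leave $\mathbf R$, it continues as a directed path. Its endpoint is then a descendant of $p_3$ and has been deleted from $\mathcal M$.

Thus $\mathbf C\subseteq\mathbf R$. A directed path from outside $\mathbf R$ to $\mathbf C$ would pass through $p_3$ or $p_{b-1}$, which the same independence forbids. So $An(\mathbf C)\subseteq\mathbf R$. The terminals of $\mathbf R$ lie in $\mathbf A$, and its pieces are pockets.

The seed $\mathbf C$ and at most nine singletons of $\mathbf W$ cover the contribution of this end. Let $\mathbf W'$ be the union of the seeds for all ends and the non-thread terminals of $\mathbf W$. It uses at most $10\cdot4r+10r=50r$ seeds. ∎

**Proof of Theorem 1.** Stored sets are separating, so it remains to exclude a critical pair $X,Y$. Apply Lemma 2 to $(X,Y)$ and to $(Y,X)$, and let $\mathbf W$ and $\mathbf W'$ be the respective unions. Put

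$$\mathbf T=Cl(\mathbf W\cup\{X,Y\}),\qquad \mathbf T'=Cl(\mathbf W'\cup\{X,Y\}).$$

By Proposition 1, $\mathbf T$ is admissible. By Lemmas 1 and 2(b), $\mathbf T\setminus\{X,Y\}$ separates $X$ and $Y$.

The last pass tested $\mathbf T'\setminus\{X,Y\}$ without success, and $\mathbf T\subseteq\mathbf T'\subseteq\mathbf A\cup An(\mathbf W')$. So there is a $\mathbf T$-free walk from $X$ to $Y$ whose colliders lie in $\mathbf A$ or in pockets. Take a shortest one.

If it visits a pocket, it enters and leaves through vertices of $\mathbf W\setminus\{X,Y\}$. These are colliders, and they are equal or are spouses. Deleting the excursion, or replacing it by the bidirected edge, gives a shorter walk of the same kind. So the walk visits no pocket, and all its colliders lie in $An(X,Y)$. By Fact 2(c), $\mathbf T\setminus\{X,Y\}$ does not separate $X$ and $Y$, a contradiction. ∎

### B.3 Proofs of Section 5

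**Proof of Proposition 2.** We have $\mathcal H\subseteq\hat{\mathcal H}$, and adding edges cannot decrease $\rho^+$. Acceptance thus implies $\rho(\mathcal H)\le r$, and Theorem 1 gives correctness. The same theorem gives acceptance by $r=\max(1,\rho^+(\mathcal H))$.

Finally, $\rho^+(\hat{\mathcal H})>r$ holds exactly when some $Y$ has a set $\mathbf B$ of $r+1$ neighbors, all adjacent to one component of $\hat{\mathcal H}-Y-\mathbf B$. This can be checked in time $n^{r+O(1)}$. ∎

### B.4 Proofs of Section 6

Both constructions are indexed by $\mathbf L\subseteq\mathbf B$. In $\mathcal G_{\mathbf L}$, a vertex $B\in\mathbf B$ has the edge $B\to Y$ if $B\in\mathbf L$, and $B\leftrightarrow Y$ otherwise. All other edges are fixed, and every edge at $Y$ has an arrowhead at $Y$. We will verify the following property.

$(*)$ For all $P$ and $\mathbf S$, the test of $P$ and $Y$ given $\mathbf S$ has the same answer for all $\mathbf L\ne\mathbf S\cap\mathbf B$.

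This property extends to tests of any $P,P'\ne Y$ by Fact 2. If $Y\notin\mathbf S$, the walks of Fact 2(b) avoid $Y$. If $Y\in\mathbf S$, then $P,P'$ are connected exactly when, given $\mathbf S\setminus\{Y\}$, they are connected in $\mathcal G_{\mathbf L}-Y$ or both are connected to $Y$. So $(*)$ and pairwise non-equivalence imply hardness.

**Proof of Lemma 3.** Make the vertices of $\mathbf D$ parents of $Y$, and make all edges not at $Y$ bidirected. No vertex is an ancestor of its spouse. Non-adjacent pairs avoiding $Y$ are separated by $\varnothing$.

The set $\mathbf D\cup\mathbf L$ separates $X$ and $Y$. Indeed, the penultimate vertex of a path is either a non-collider in this set or a childless collider outside it. Hence $\mathcal G_{\mathbf L}$ is a MAG.

Conversely, suppose $\mathbf S$ separates $X$ and $Y$. The paths $X\leftrightarrow D\to Y$ force $\mathbf D\subseteq\mathbf S$. Each $B\in\mathbf B$ is the penultimate vertex of a path that starts $X\leftrightarrow B$ or $X\leftrightarrow D\leftrightarrow B$. This path can be blocked only at $B$, which forces $\mathbf S\cap\mathbf B=\mathbf L$. Both $(*)$ and non-equivalence follow. ∎

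**Proof of Lemma 4.** Take a path $Q_1\leftrightarrow\dots\leftrightarrow Q_{tg}$. Join each $Q_j$ to $Y$ by a directed path $\pi_j$ with $g$ edges and new interior vertices. Add $\mathbf B=\{B_1,\dots,B_t\}$ with $B_i\leftrightarrow Q_{ig}$. Every cycle contains a whole $\pi_j$ or passes through two vertices of $\mathbf B$, so the girth is at least $g$.

No vertex is an ancestor of its spouse. We check maximality with Fact 3. The district of $Y$ in $An(u,Y)$ is $\{Y\}$ unless $u$ is its spouse. For $u,v\ne Y$, the district of $v$ in $An(u,v)$ consists of $v$ and at most one spouse of $v$, which has no parents. So only adjacent pairs are inseparable, and $\mathcal G_{\mathbf L}$ is a MAG.

Property $(*)$ is trivial for $P\in\mathbf B$. Let $P$ lie on $\pi_j$. If $\mathbf S$ contains an earlier vertex of $\pi_j$, only the remainder of $\pi_j$ can connect $P$ to $Y$. The answer then does not depend on $\mathbf L$.

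Otherwise, suppose $\mathbf S$ separates $P$ and $Y$. Then $\mathbf S$ meets $\pi_j$. By induction on $|k-j|$, it meets every $\pi_k$. Indeed, the path that goes back to $Q_j$, along the $Q$'s and down $\pi_k$ has its colliders in $An(\mathbf S)$, so it must be blocked on $\pi_k$. Thus all $Q_k$ lie in $An(\mathbf S)$. The path along the $Q$'s and through $B_i$ to $Y$ can now be blocked only at $B_i$, so $\mathbf S\cap\mathbf B=\mathbf L$. This proves $(*)$. Taking $P=Q_1$ proves non-equivalence. ∎

**Proof of Theorem 2.** The upper bound is Theorem 1. Suppose the spread is unbounded. For each $t$, we find a skeleton in $\mathcal C$ with $O(t)$ vertices that carries a hard family of size $2^t$.

*(i)* Take $\mathbf Q$, $Y$, a non-neighbor $X\in\mathbf Q$ of $Y$, and $\mathbf B\subseteq B(\mathbf Q,Y)$ of size $t$. Delete all other vertices. While $\mathbf Q\setminus\{X\}$ contains a non-neighbor of $Y$, contract it into one of its neighbors in $\mathbf Q$. This keeps $X$ and $Y$ non-adjacent.

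Next, contract each component of $\mathbf Q\setminus\{X\}$ to a single vertex. The resulting vertices are adjacent to both $X$ and $Y$. Keep at most $t$ of them as $\mathbf D$, so that every vertex of $\mathbf B$ retains a neighbor in $\mathbf D\cup\{X\}$. Lemma 3 applies, with at most $2t+2$ vertices.

*(ii)* Unbounded spread gives vertices of unbounded degree in non-complete components. Since an induced star is excluded, Ramsey's theorem gives a maximal clique $\mathbf Z$ of size at least $t+2$ in such a component. Some $X\notin\mathbf Z$ has a neighbor $D\in\mathbf Z$. By maximality, it also has a non-neighbor $Y\in\mathbf Z$. Apply Lemma 3 with $\mathbf D=\{D\}$ and $t$ further vertices of $\mathbf Z$ as $\mathbf B$.

*(iii)* Apply Lemma 4. ∎

**Proof of Corollary 1.** (a) Omitting $K_{2,t}$ gives $\rho<t$. If no $K_{2,t}$ is omitted, apply Lemma 3 to $K_{2,n-2}$ with $\mathbf D=\varnothing$.

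(b) The stated degree bound also bounds the spread. Suppose there is no such bound. If a star is forbidden, the argument for (ii) applies. If not, every graph of sufficiently large girth is allowed, and Lemma 4 applies. ∎

**Proof of Proposition 3.** Consider positive integers $a_1,\dots,a_t,c$ such that exactly one subset $\mathbf L$ of the $a_i$ sums to $c$. Finding $\mathbf L$ in polynomial time would imply $\mathrm{NP}=\mathrm{RP}$, by Valiant and Vazirani (1986) and the standard parsimonious reduction from satisfiability to Subset Sum.

Put $M=c+t+\sum_i a_i^2$. Let $B_1,\dots,B_t$ be independent with unit variance, and set

$$\operatorname{cov}(X,B_i)=a_i,\quad \operatorname{cov}(Y,B_i)=1,\quad \operatorname{cov}(X,Y)=c,\quad \operatorname{var}X=\operatorname{var}Y=3M^2+M.$$

Condition on the $B_i$ with $i\in\mathbf S$. The variances $\alpha,\beta$ of $X,Y$ are then at least $3M^2$. Their covariance is $\gamma=c-\sum_{i\in\mathbf S}a_i$, and $|\gamma|\le M$. So the matrix is positive definite, and $\gamma=0$ exactly when $\mathbf S=\mathbf L$. For distinct $i,j\notin\mathbf S$, the other conditional covariances are as follows.

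| Pair | Given $\mathbf S$ | Also given $X$ | Also given $Y$ | Also given both |
|---|---|---|---|---|
| $B_i,B_j$ | $0$ | $-a_ia_j/\alpha$ | $-1/\beta$ | $-\dfrac{a_ia_j\beta+\alpha-(a_i+a_j)\gamma}{\alpha\beta-\gamma^2}$ |
| $B_i,X$ | $a_i$ | | $a_i-\gamma/\beta$ | |
| $B_i,Y$ | $1$ | $1-a_i\gamma/\alpha$ | | |

Only the displayed zero vanishes. The independences are thus exactly those of $\mathcal G_{\mathbf L}$ in Lemma 3 for $K_{2,t}$. Its equivalence class reveals $\mathbf L$, since $B_i$ is an unshielded collider between $X$ and $Y$ exactly when $i\notin\mathbf L$. ∎

### B.5 Proofs of Section 7

**Proof of Theorem 3, degree three.** Suppose $X,Y$ is critical, named so that $Y\notin An(X)$. Let $\mathbf D$ be the district of $Y$ in $\mathbf A$. By Fact 3, $X\notin\mathbf D\cup Pa(\mathbf D)$. The set $\mathbf A'=\mathbf A\setminus\{Y\}$ is closed under ancestors, so (1) applies to all pairs in $\mathbf T\cap\mathbf A'$.

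We choose singleton seeds in $\mathbf A$, and let $\mathbf T$ be the closure of these seeds together with $X,Y$. The seeds include the neighbors of $Y$ in $\mathbf A$. At most 23 more are chosen for each spouse of $Y$, independently of any walk. There are thus at most 72 seeds, and it suffices to show that no $\mathbf T$-walk exists.

*Step 1: reduction to one link.* We show that a $\mathbf T$-walk yields the following configuration.

$(\dagger)$ There are a spouse $y\in\mathbf A$ of $Y$, a vertex $u\in\mathbf T\setminus\mathbf D$ with $y\in An(u)$, and a link from $y$ to $u$ whose first edge has an arrowhead at $y$.

The penultimate vertex $y$ of the walk lies in $\mathbf T$, so it is a collider. Since $Y$ has no child in $\mathbf A$, the last edge is $y\leftrightarrow Y$. Take a splitting $X=P_0,\dots,P_\ell=y$ of the preceding walk with $\ell$ smallest. Consecutive terms are inseparable by (1), and no interior term is an ancestor of a neighboring term.

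We claim that $P_i\notin\mathbf D$ for $i<\ell$. This holds for $X$. If $P_1$ is interior and lies in $\mathbf D$, Fact 3 gives $X\in\mathbf D\cup Pa(\mathbf D)$, which is false. Consecutive interior terms lie in the same district of $\mathbf A$, again by Fact 3. This proves the claim.

Put $u=P_{\ell-1}$. We cannot have $u\in Pa(Dis(y))$: if $\ell=1$ then $u=X\notin Pa(\mathbf D)$, and otherwise $u\notin An(y)$. Fact 3 therefore gives $y\in An(u)$, proving $(\dagger)$.

*Step 2: a path from $y$.* Fix a spouse $y\in\mathbf A$ of $Y$, and let $\mathbf D'\subseteq\mathbf D$ be its district in $\mathbf A'$. Put $e_0=Y$ and $e_1=y$. As long as $e_i$ has both a child $c_i\in\mathbf A'\setminus\mathbf D'$ and a spouse in $\mathbf A'$ other than $e_{i-1}$, call that spouse $e_{i+1}$.

By the degree bound, such an $e_i$ has exactly the neighbors $e_{i-1},c_i,e_{i+1}$. So no vertex repeats, and we obtain a path $\pi=(e_1,\dots,e_m)$. For $i<m$, the only edge between $e_i$ and $\mathbf A'\setminus\pi$ is $e_i\to c_i$. In particular, a directed path in $\mathbf A'$ can enter $\pi$ only at $e_m$.

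Say that $v\in\mathbf A'\setminus\mathbf D'$ *covers* $e$ if $e\in Pa(Dis(v))$. Let $J(v)$ be the largest $j\le m$ such that $v$ covers $e_1,\dots,e_j$. Let $J=\max_vJ(v)$. Here and below, an empty maximum is zero.

**Claim 1.** *Suppose $e_1,\dots,e_i\in\mathbf T$, and $v\in\mathbf T\cap\mathbf A'$ lies outside $\mathbf D'\cup An(e_i)$. If a link from $e_i$ to $v$ starts with an arrowhead at $e_i$, then $J(v)\ge i$.*

By (1) and Fact 3, $v$ covers $e_i$, so $e_i\in An(v)$. If $i>1$, prefixing $e_{i-1}\leftrightarrow e_i$ therefore gives a link from $e_{i-1}$. Also $v\notin An(e_{i-1})$, since a directed path from $v$ to $e_{i-1}$ would pass through $e_i$. The claim follows by induction.

*Step 3: the seeds.* If $J>0$, choose $w$ with $J(w)=J$ such that no proper ancestor of $w$ has this property. Let $\mathbf Z$ consist of $e_m$, its neighbors in $\mathbf A$, and $w$ if defined. Take as seeds the at most 20 vertices of $\mathbf Z\cup Pa(\mathbf Z)$, and also $e_{J+1}$ if $J<m$.

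**Claim 2.** *Two more seeds ensure $e_1,\dots,e_J\in\mathbf T$.*

Assume $J>0$, and let $\mathbf E$ be the district of $y$ in $An(w)$. It contains $e_1,\dots,e_J$.

First suppose that $w$ does not cover some $e\in\mathbf E$. Then $e,w$ are separable by Fact 3, and we take $e$ as a seed. For each $i\le J$, there is a walk

$$e\leftrightarrow\dots\leftrightarrow e_i\to c\leftrightarrow\dots\leftrightarrow w\tag{2}$$

inside $An(w)$ whose only non-collider is $e_i$. By Fact 2(c), $e_i\in Sep(e,w)\subseteq\mathbf T$.

Now suppose that $w$ covers all of $\mathbf E$. If $J<m$, then $e_{J+1}\notin\mathbf E$. If $J=m$, then $e_m$ has a child outside $\mathbf D'$, so it has no further spouse in $\mathbf A'$. In both cases $\mathbf E=\{e_1,\dots,e_J\}$. Define

$$J'=\max\{J(v):v\in An(w)\setminus(\mathbf D'\cup\mathbf Z)\}.$$

The choice of $w$ gives $J'<J$. Take as seeds $e_{J'+1}$ and, if $J'>0$, a vertex $w'$ attaining this maximum.

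The vertex $w'$ does not cover $e_{J'+1}$. It is also not a parent of $Dis(e_{J'+1})\subseteq\mathbf E$, since it lies outside $\pi\cup\mathbf Z$. By Fact 3, $e_{J'+1}$ and $w'$ are separable. Walks of the form (2) between them put $e_1,\dots,e_{J'}$ in their stored set. Thus $e_1,\dots,e_{J'+1}\in\mathbf T$, which also holds when $J'=0$.

Suppose that $e_1,\dots,e_i\in\mathbf T$ but $e_{i+1}\notin\mathbf T$, where $J'<i<J$. Follow a directed path from $e_{i+1}$, through its child in $Dis(w)$, to $w$. Let $v$ be its first vertex in $\mathbf T$. Then

$$e_i\leftrightarrow e_{i+1}\to\dots\to v$$

is a link. We check the position of $v$.

- We have $v\notin\mathbf Z$, because $Pa(\mathbf Z)\subseteq\mathbf T$ and the predecessor of $v$ is outside $\mathbf T$.
- We have $v\notin\pi$, because the directed path could re-enter $\pi$ only at $e_m\in\mathbf Z\subseteq\mathbf T$.
- We have $v\notin An(e_i)$, because a directed path from $v$ to $e_i$ would pass through $e_{i+1}$ and close a cycle.
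- We have $v\notin\mathbf D'$. Indeed, $v$ and $e_i$ lie in different districts of $An(w)$, so (1) and Fact 3 give $e_i$ a child in $Dis(v)$. This child is outside $\mathbf E$, so it is $c_i\notin\mathbf D'$.

Claim 1 now gives $J(v)\ge i>J'$, contradicting the definition of $J'$. This proves Claim 2.

*Step 4: excluding $(\dagger)$.* Put $k=\min(J+1,m)$, so that $e_1,\dots,e_k\in\mathbf T$. The link in $(\dagger)$ lies in $An(u)\subseteq\mathbf A'$. Whenever it is at one of $e_1,\dots,e_k$, it departs by an edge with an arrowhead at that vertex. So it reaches $e_k$ before it can leave $\pi$.

Claim 1, applied to the rest of the link, gives $J(u)\ge k$. Hence $J=k=m$. In particular, $e_m$ has a child in $\mathbf A'\setminus\mathbf D'$, and thus no spouse in $\mathbf A'\setminus\pi$. The link can therefore leave $\pi$ only by moving from $e_m$ to one of its parents. This parent lies in $\mathbf T$, and it is not $u$ because $e_m\in An(u)$. It is thus a non-collider in $\mathbf T$, a contradiction. ∎

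**Proof of Theorem 3, degree four.** Fix $X,Y$ and any set $\mathbf L=\{v_1,\dots,v_k\}$ of $k\ge2$ other vertices. Call the remaining vertices $w_1,\dots,w_\ell$, and write $v_{k+1}=X$ and $w_0=Y$. Use the following edges:

- $v_i\to v_{i+1}$ for $i\le k$, and $v_i\leftrightarrow v_{i+2}$ for $i<k$;
- both $v_k\to Y$ and $v_k\leftrightarrow Y$;
- both $w_{j-1}\to w_j$ and $w_{j-1}\leftrightarrow w_j$ for $1\le j\le\ell$;
- $X\to w_1$ if $\ell\ge1$.

The maximum degree is at most four. For every vertex $z$, the district $Dis(z)$ contains every second $v_i$ among the ancestors of $z$, and all $w_j$ among them. The other ancestors are parents of this district. By Fact 3, $z$ is inseparable from each of its proper ancestors.

The only remaining pair is $X,Y$. These vertices lie in the two different districts of $An(X,Y)$ and have no children there, so they are separable. Each $v_i\in\mathbf L$ lies in one of these districts and has a child in the other. It is therefore the only non-collider on some walk from $X$ to $Y$ in $An(X,Y)$, and it belongs to every separating set. No $w_j$ with $j\ge1$ belongs to a separating set, because of $X\to w_1\leftarrow Y$.

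So the diagram has exactly one separation, namely that of $X,Y$ given $\mathbf L$. The $2^{n-2}-n+1$ choices of $\mathbf L$ form a hard family. ∎

**Proof of Proposition 4.** *Lower bound:* If the class contains every $K_{2,t}$, use Lemma 3. Suppose it contains every fan. Order the vertices other than $X$ as $v_1,\dots,v_{n-1}$, with $Y=v_k$ and an arbitrary set $\mathbf L$ before $Y$. Use both $v_i\to v_{i+1}$ and $v_i\leftrightarrow v_{i+1}$. Add $v_i\to X$ for $i<k$ and $X\to v_i$ for $i>k$.

By Fact 3, only $X,Y$ are separable. The paths $X\leftarrow v_i\leftrightarrow\dots\leftrightarrow Y$ force $\mathbf L$ into every separating set. The collider $X\to v_{k+1}\leftarrow Y$ excludes all later vertices. Varying $\mathbf L$ gives a hard family of size $2^{n-2}$.

*Upper bound:* Choose $t\ge3$ such that both $K_{2,t}$ and the fan on a $t$-vertex path are omitted. We first show that two disjoint connected sets are joined by at most $t^4$ edges. Otherwise, one of the sets contains more than $t^2$ endpoints of these edges. Take a minimal subtree of it containing those endpoints, and contract the other set. If the tree has at least $t$ leaves, we obtain a $K_{2,t}$ minor. If not, some path in it contains $t$ of the endpoints, and we obtain the fan as a minor.

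Now let $\mathbf S$ be an inclusion-minimal separating set for $X,Y$. It lies in $An(X,Y)$ by the proof of Proposition 1. By minimality and Facts 1 and 2, each $s\in\mathbf S$ lies on a path from $X$ to $Y$ in $An(X,Y)$ whose only non-collider in $\mathbf S$ is $s$. Let $\mathbf F$ be the union of the parts of these paths strictly before their $s$, and $\mathbf F'$ the union of the parts strictly after.

Both sets are connected. They are disjoint, since a common vertex would give an $\mathbf S$-free walk from $X$ to $Y$ in $An(X,Y)$. Add to $\mathbf F$ the vertices of $\mathbf S$ that lie in neither set. Every $s\in\mathbf S$ is now an endpoint of an edge between $\mathbf F$ and $\mathbf F'$, so $|\mathbf S|\le2t^4$. Testing all sets of at most this size finds a separating set for every separable pair in polynomial time. ∎
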